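# Learning from Weak Human Feedback: Beating a Coin Is Enough for Continuous Dueling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how little must be assumed about a human in order to learn from her comparisons. We study dueling bandits with continuous actions and concave utility, with no link function or other stochastic model. We require only that the user's choices so far realize a fraction $\gamma>0$ of the advantage that perfect choices have over coin flips, up to a slack $C$. She may therefore be wrong on almost half of the utility at stake, with errors placed adversarially. We give a deterministic polynomial-time algorithm with regret $\mathrm{poly}(d,\log T)\,\gamma^{-1}\sqrt{(C+\gamma^{-1})T}$ for every Lipschitz concave utility on every convex body in $\mathbb R^d$. A lower bound of $\Omega(\min\{T,\sqrt{dCT}\})$, valid even for $\gamma=1$, shows that the dependence on $T$ and on $C\ge1$ is optimal up to logarithms. Measuring errors in utility is essential: a user who is merely right on 99% of the comparisons can stall learning for a time exponential in $d$.

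## 1 Introduction

Recommender systems and generative models are increasingly trained on pairwise choices, which people supply more easily than scores. The dueling bandit of Yue and Joachims (2009) formalizes this task. A learner repeatedly offers two actions from a convex set and sees which one the user picks. Most of the theory assumes that the pick is random, with a probability given by a link function of the utility difference.

People need not obey such a law. Cheng, Yao, Liu and Xu (2024) introduced Learning from Imperfect Human Feedback (LIHF), where the utility difference is corrupted by a term that fades as the user gains experience. Two features distinguish their model: actions are continuous, and errors are measured in utility instead of being counted. The human is nevertheless still an ideal respondent plus a perturbation of sublinear total size. We ask how unreliable she can remain, permanently, before learning becomes impossible. With those two features, it turns out that she only has to beat a coin.

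**Our Model and Contributions.** Call the absolute utility difference of a pair its *stake*. A user is $(\gamma,C)$-*weak* if, at every time, her wrong answers carry at most a $(1-\gamma)/2$ fraction of the total stake so far, plus $C/2$. Nothing is assumed about any individual answer.

Our first results describe the limits of this model. Regret $\Omega(\min\{T,\sqrt{dCT}\})$ is unavoidable even when $\gamma=1$ (Theorem 1). If errors are counted instead of weighted, no fixed accuracy below 100% permits learning in polynomial time (Theorem 2).

Our main result is an algorithm with regret $\mathrm{poly}(d,\log T,1/\gamma)\sqrt{(C+1)T}$ for every $\gamma>0$ (Theorem 3). Thus a user who loses 49% of the stake admits the same rate in $T$ as one whose total loss is bounded by a constant. The utility need not be smooth or strongly concave, and its maximizer may lie on the boundary. The polynomial in $d$ has large degree, and we do not claim optimality in $d$ or $\gamma$.

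The difficulty is that correct answers earn the user credit, which she can spend on lying about a later question. Repeating questions to gain confidence only gives her more credit. Our algorithm instead searches for *ties*, in a way that lets her earn almost nothing, so that even a small edge forces her to be informative. Ties alone cannot identify a maximizer, since $\mu$ and $-\mu$ have the same ties. We show that everything they leave undecided can be compressed into one strict comparison, which is cheap to repeat forever if the user is answering it correctly.

**Comparisons with Related Works.** Work on continuous dueling assumes that each answer is informative in expectation, through a link function (Yue and Joachims, 2009; Kumagai, 2017; Saha et al., 2022; Lu et al., 2026) or a lower bound on its probability of being correct (Jamieson et al., 2012; Richtárik and Mahran, 2026). Corruption-robust algorithms add an adversary and pay for its total budget (Agarwal et al., 2021; Saha and Gaillard, 2022; Di et al., 2024; Cheng et al., 2024). Yao et al. (2022) treat a non-stochastic learning user with linear utility, whose error in every round is bounded by a confidence ellipsoid. To our knowledge, no earlier result maximizes a concave utility from an aggregate edge alone.

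Our assumption is a weak-learning condition of the kind used in online boosting (Beygelzimer et al., 2015). A booster, however, sees the true labels, whereas we see only the answers of one user who cannot be copied or reset.

We use several known tools. The search for ties follows defensive forecasting (Vovk et al., 2005), which Noarov and Roth (2026) have connected to boosting. It uses the multiplicative update of Cesa-Bianchi et al. (2007), and it resembles the staircase method of Dixon and Mood (1948) and the density updates of Paes Leme et al. (2022). Lemma 1 adapts the pyramid method of Nemirovski and Yudin (1983).

## 2 The Problem of Learning from Weak Human Feedback

**Notation.** We write $[p,q]$ for a segment and $x_+=\max\{x,0\}$. The relation $f\lesssim g$ means $f\le Pg$, where $P$ is a fixed polynomial in $d$ and $\log(2T/r_0)$, with $r_0$ defined next.

**Basics of Continuous Dueling Bandits.** The action set $\mathcal A\subset\mathbb R^d$ is compact and convex. It has diameter at most $1$ and contains a ball of radius $r_0>0$, which we center at the origin. The unknown utility $\mu:\mathcal A\to\mathbb R$ is concave and $1$-Lipschitz. Put $\mu^*=\max_{\mathcal A}\mu$ and $\Delta(x)=\mu^*-\mu(x)$. We often use that
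$$\mu(x)\ge\min\{\mu(p),\mu(q)\}\qquad\text{for }x\in[p,q].\tag{1}$$

In round $t$ the learner offers $(a_t,a_t')$. The user answers $y_t=+1$ to pick $a_t$ and $y_t=-1$ to pick $a_t'$. Let $u_t=\mu(a_t)-\mu(a_t')$. We call $y_tu_t$ her *gain*. It is twice the utility she obtains in excess of a coin flip.

**Modeling Imperfect Feedback as an Edge over a Coin.**

**Definition 1 (Weak Human Feedback).** The answers are $(\gamma,C)$-weak, for $\gamma\in(0,1]$ and $C\ge0$, if
$$\sum_{s\le t}y_su_s\ \ge\ \gamma\sum_{s\le t}|u_s|-C\qquad\text{for every }t\le T.$$

The user may know $\mu$, the algorithm and the current pair. The definition covers the following users, among others.

- Any agent whose own regret against the better offered action is at most $R$ is $(1,2R)$-weak. An example is the noiseless LIHF user $y_t=\mathrm{sign}(u_t+c_t)$ with $\sum_t|c_t|\le R$, who errs only when $|u_t|\le|c_t|$.
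- A user who is right with conditional probability at least $1/2+\gamma$ is $(\gamma,\log(1/\delta)/(2\gamma))$-weak with probability $1-\delta$, by Hoeffding's lemma and Ville's inequality. Adversarial flips of total stake $R$ add $2R$ to the slack.

Users with a smooth link have an edge that vanishes near ties. We treat them in Section 4.1.

**Learning goal.** The learner knows $\mathcal A,\gamma,C,T$ and minimizes
$$\mathrm{Reg}_T=\sum_{t\le T}\big(\Delta(a_t)+\Delta(a_t')\big).$$

## 3 The Intrinsic Limits of Weak Feedback

Some edge is necessary. Let $\mu$ be linear and nonconstant, and let the user always answer so as to push her cumulative gain toward zero. That sum stays in $[-1,1]$, so her answers satisfy Definition 1 with $\gamma=0$ and $C=1$ for both $\mu$ and $-\mu$. The two regrets add up to $2T(\max\mu-\min\mu)$.

With a positive edge, the slack has the following price.

**Theorem 1.** For every $d\ge2$ there is an action set on which every randomized learner, for some linear utility and some $(1,C)$-weak user, has
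$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{32}\min\{T,\sqrt{(d-1)CT}\}.$$

*Proof.* Let $k=d-1$ and, up to translation,
$$\mathcal A=\{(x_0,\dots,x_k)\ge0:\ x_1+\dots+x_k\le x_0\le1/2\}.$$
Put $R=\frac12\min\{T,\sqrt{kCT}\}$ and $\delta=R/(2T)$. Define $\mu_0(x)=-x_0$ and $\mu_i(x)=\delta(2x_i-x_0)$ for $1\le i\le k$.

Run the learner against a truthful user with utility $\mu_0$, and let $Z=\sum_t(a_{t,0}+a'_{t,0})$ be its regret. We are done if $\mathbb EZ>R/2$. Otherwise $Z\le R$ with probability at least $1/2$.

An answer in this run that is wrong for $\mu_i$ has $\mu_i$-stake at most $2\delta|a_{t,i}-a'_{t,i}|$. Let $L_i$ be the total stake of these answers. Then $\sum_iL_i\le2\delta Z$. When $Z\le R$, at least half of the indices therefore have $L_i\le4\delta R/k\le C/2$. So for some $i$, both $Z\le R$ and $L_i\le C/2$ hold with probability at least $1/4$.

Give the user utility $\mu_i$. Let her imitate the user above until her loss would exceed $C/2$, and answer truthfully from then on. She is $(1,C)$-weak. On the event just described the two runs coincide. Since $\Delta(x)\ge\delta(1/2-x_0)$, the regret on that event is at least $\delta(T-R)\ge R/4$. ∎

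The next result shows why errors must be weighted. Its counting argument is in the spirit of the exponential lower bound for finding a maximum with lies (Borgstrom and Kosaraju, 1993).

**Theorem 2.** Let $\beta\in(0,1/2)$ and $T<\frac\beta2e^{\beta(d-1)/4}$. On a $d$-dimensional simplex, every randomized learner has $\mathbb E\,\mathrm{Reg}_T\ge T/(3d(d+1))$ for some concave $1$-Lipschitz utility and some user who errs in at most $\beta t$ of the first $t$ rounds, for every $t$.

*Proof.* Let $n=d+1$ and $\mathcal A=\{x\in\mathbb R^n_{\ge0}:\sum_jx_j=1/2\}$. Define $\mu_0(x)=\min_jx_j$ and $\mu_i(x)=\min_{j\ne i}x_j$ for $1\le i\le n$. At any action, $\mu_i=\mu_0$ for all but at most one $i$. Moreover $\max\mu_i-\max\mu_0=g:=1/(2d(d+1))$.

Run the learner against truthful answers for $\mu_0$. Each answer is wrong for at most two of the $\mu_i$. Call $i$ *exposed* at the first time $t$ at which more than $\beta t$ answers have been wrong for $\mu_i$. Let $t_1\le t_2\le\cdots$ be the exposure times and $S_k=t_1+\dots+t_k$. Counting wrong answers up to time $t_k$ gives
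$$\beta S_k\le2t_k=2(S_k-S_{k-1}).$$
Hence $S_k\ge e^{\beta/2}S_{k-1}$, and $t_k\ge\frac\beta2e^{\beta(k-1)/2}$. So fewer than $\lceil n/2\rceil$ indices are exposed by time $T$.

Each offered action then has gap at least $g$ for at least $\lfloor n/2\rfloor\ge n/3$ unexposed indices. Let user $i$ imitate $\mu_0$ before her exposure time and answer truthfully from then on. She meets the error constraint, and averaging over $i$ gives expected regret at least $2Tg/3$. ∎

## 4 An Efficient Algorithm with the Optimal Rate in $T$ and $C$

**Theorem 3.** Algorithm 1 is deterministic. For every concave $1$-Lipschitz utility and every sequence of $(\gamma,C)$-weak answers, it satisfies
$$\mathrm{Reg}_T\lesssim\gamma^{-1}\sqrt{(C+\gamma^{-1})\,T}.$$
It uses a number of arithmetic operations, eigendecompositions and separation queries to $\mathcal A$ that is polynomial in $d$, $T$ and $\log(1/r_0)$.

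The algorithm drives an optimizer that asks for the worst point of a small set. A *question* is a set $X\subset\mathcal A$ with $2\le|X|\le2d$. A *reply* $w\in X$ is $\epsilon$-*accurate* if $\mu(w)\le\min_X\mu+\epsilon$.

**Lemma 1 (Optimizer).** There is a deterministic procedure that, whatever the replies, asks at most $M\lesssim1$ questions and outputs some $\hat x\in\mathcal A$. For every $\epsilon\ge1/T$:

1. If all replies are $\epsilon$-accurate, then $\Delta(\hat x)\lesssim\epsilon$.
2. If all replies before question $X$ are $\epsilon$-accurate, then $\mu^*-\min_X\mu\lesssim\epsilon+\max_{\mathrm{conv}X}\mu-\min_X\mu$.

The proof is in Appendix A.

> **Algorithm 1: Tie or Exploit**
>
> 1. Run the optimizer. For each question $X$, perform (a)–(c) in order, stopping as soon as a reply is produced.
>    - (a) Reduce $X$ to two candidates $a,b$ (Step 2).
>    - (b) Build a ruler based at $b$ and a ruler based at $a$ (Step 3).
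>    - (c) Run the closing probe on the two rulers (Step 4).
> 2. If the optimizer outputs $\hat x$, offer $(\hat x,\hat x)$ in all remaining rounds.

We specify the components and prove Theorem 3 in four steps.

### Step 1: finding ties without giving credit

A *track* is a path of ordered pairs made of $\ell\le4$ *legs* and parametrized by $s\in[0,\ell]$. On each leg one action is fixed and the other moves along a segment at constant speed. Let $u(s)$ be the utility difference at position $s$. On each leg, $u$ is $1$-Lipschitz and either concave or convex.

Consecutive legs meet at the same pair, except at one possible *jump*, written $\rightsquigarrow$, across which $u$ changes by at most $J\le1$. A track is *closed* if its last pair is its first pair reversed, and *open* otherwise.

Legs are *plain* unless we declare them *graded*. Every position on a plain leg has weight $1$. A graded leg compares a fixed point $h$ with $h+D(b-h)$, for a base point $b$, and that position has weight $D\in(0,1]$. Every jump will be adjacent to a plain leg.

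A *probe of length $n$* works as follows. Place nodes at the multiples of $1/T$. For each run of consecutive nodes, take the piecewise linear interpolation of its indicator. Let $\Phi$ consist of these functions and their negatives, so that $|\Phi|\le30T^2$. Start with $W_\varphi=1$ for all $\varphi\in\Phi$, and fix $\theta\in(0,1/2]$. Each *move* forms $F=\sum_\varphi W_\varphi\varphi$ and records a position $s$ and a sign $y$.

- If $F$ has a zero $s$, offer the pair at $s$ and record the answer $y$.
- If $F>0$ everywhere on a closed track, offer the first pair. Record $(0,-1)$ if the answer is $-1$, and $(\ell,-1)$ otherwise.
- If $F>0$ everywhere on an open track, offer the last pair repeatedly until the answers sum to $-1$. Record $(\ell,-1)$. This move may never finish.
- If $F<0$ everywhere, proceed symmetrically to record $y=+1$. On an open track this repeats the first pair until the answers sum to $+1$.

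Then multiply each $W_\varphi$ by $1+\theta y\varphi(s)$. Stop once the recorded weights sum to at least $n$. In every finished move, the user's total gain is exactly $y\,u(s)$ and the total stake is at least $|u(s)|$.

**Lemma 2 (Little Credit).** Let $G=10\theta^{-1}\log(30T^2)+4$. For any answers, the finished moves of a probe satisfy, at all times,
$$\sum y\,u(s)\le\theta\sum|u(s)|+G+2nJ.$$

*Proof.* Every move has $yF(s)\le0$, so $\sum_\varphi W_\varphi$ never increases. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, each $\varphi$ satisfies
$$\sum y\varphi(s)\le\theta\sum|\varphi(s)|+\theta^{-1}\log|\Phi|.$$

Remove the jump by adding to $u$, on the adjacent plain leg, an affine function of size at most $J$ that vanishes at the leg's other end. The result $v$ is continuous and $2$-Lipschitz. Decompose the node values of $v_+$ and $(-v)_+$ into their level sets, and each level set into maximal runs. This gives coefficients $\lambda_\varphi\ge0$ such that $\sum\lambda_\varphi\varphi$ interpolates $v$ and $\sum\lambda_\varphi|\varphi|$ interpolates $|v|$. Their sum is at most $|v(0)|$ plus the total variation of $v$, hence at most $10$.

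Combine the displayed inequalities with these coefficients. The two interpolants differ from $u$ and $|u|$ by at most $2/T$, plus $J$ on one plain leg. There are at most $T$ moves, and at most $n$ of them lie on plain legs. The total error is at most $(1+\theta)(2+nJ)$. ∎

**Lemma 3 (Reading a Probe).** Suppose a finished probe has $\sum|u(s)|\le U$ over its moves, where $U\ge1$ and $n\ge100U/\tau$ for some $\tau\le1$. Say that it *returns* the leg with the largest recorded weight. If that leg is plain, the recorded positions determine a position on it with $|u|\le\tau$. If it is graded, then $\mu(h)\ge\mu(b)-\tau$.

The proof is in Appendix B.

A *triangle probe* on $p,q,r$ uses the closed track
$$(p,q)\to(p,r)\to(q,r)\to(q,p),$$
which has no jump. It *matches* one of the three vertices with a point of the opposite side that has nearly the same utility.

**Parameters.** Let $K=(4dM+1)\lceil1+\log_2T\rceil$. The construction below uses $O(MK^2\log(2T))$ probes in total, for any answers. Fix an upper bound $N$ on this number with $K\le N\lesssim1$. Set
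$$\theta=\frac\gamma2,\qquad B=C+NG,\qquad U=\frac{4B}\gamma,\qquad\eta=\sqrt{\frac U{\gamma T}},$$
$$n_2=\Big\lceil\frac{100U}\eta\Big\rceil,\qquad\eta_1=\frac B{4N^2n_2},\qquad n_1=\Big\lceil\frac{100U}{\eta_1}\Big\rceil.$$
It suffices to prove $\mathrm{Reg}_T\lesssim T\eta$, so we may assume $\eta\le1/2$. Note that $\eta\ge1/T$, that $2N\eta_1\le\eta$, and that $n_1,n_2\lesssim T\eta$.

Triangle probes have length $n_1$, and all others have length $n_2$. Every jump below is a sum of at most $2K$ errors from earlier triangle probes. If those errors are at most $\eta_1$, then Lemma 2 and Definition 1 give, at the end of every move,
$$\frac\gamma2\sum_t|u_t|\le C+NG+4N^2n_2\eta_1=2B,\qquad\text{that is,}\qquad\sum_t|u_t|\le U.\tag{2}$$
By induction over the probes, (2) always holds. Lemma 3 therefore applies with $\tau=\eta_1$ to every triangle probe and with $\tau=\eta$ to every other probe.

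### Step 2: reducing a question to two candidates

While at least three points of $X$ remain, run a triangle probe on three of them and discard the matched vertex. By (1), each discard raises the minimum utility by at most $\eta$. The two survivors $a,b$ thus satisfy
$$m:=\min\{\mu(a),\mu(b)\}\le\min_X\mu+2d\eta.$$

Let $\bar x$ be the average of $X$. For any $q\in\mathrm{conv}X$ we can write $\bar x=q/|X|+(1-1/|X|)q'$ with $q'\in\mathrm{conv}X$. Hence
$$\max_{\mathrm{conv}X}\mu-\min_X\mu\le2d\big(\mu(\bar x)-\min_X\mu\big).\tag{3}$$

Run a triangle probe on $a,b,\bar x$. If $a$ is matched, reply $b$. In that case $\min\{\mu(b),\mu(\bar x)\}\le m+\eta$, so by (3) the reply is $2d(2d+1)\eta$-accurate. Symmetrically, reply $a$ if $b$ is matched.

Otherwise $\bar x$ is matched with some $x'\in[a,b]$. Put $o=(a+b)/2$. Concavity gives $\mu(x')-m\le2(\mu(o)-m)$. We will check, without using (4), that every reply of Algorithm 1 has error $\lesssim\eta$. Lemma 1(2) and (3) then yield
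$$\mu^*-m\lesssim\mu(o)-m+\eta.\tag{4}$$
So the utility can be nearly flat on $[a,b]$ only if that segment is nearly optimal.

### Step 3: compressing an optimization run into one ruler

We describe the ruler based at $b$. The other is built with $a$ and $b$ exchanged. A *ruler* is a segment $[b,z]$ with *top* $z$ and *defect*
$$\mathrm{def}(z)=\max_{[b,z]}\mu-\mu(z).$$
By (1), positions on a ruler order utilities up to the defect:
$$\mu(x)\le\mu(x')+\mathrm{def}(z)\qquad\text{for }x'\in[b,z],\ x\in[b,x'].\tag{5}$$

We run further copies of the optimizer as if the defect were zero, without checking this. Whenever the ruler changes, we use ties to bound the old defect by the new one.

The construction maintains points $\tilde a\in[b,z]$ and $\tilde o\in[b,\tilde a]$ with
$$|\mu(\tilde a)-\mu(a)|\le K\eta_1\le\eta,\qquad|\mu(\tilde o)-\mu(o)|\le\eta.\tag{6}$$
Initially $z=\tilde a=a$ and $\tilde o=o$. There are stages $j=1,\dots,L$, where $L=\lceil\log_2(1/\eta)\rceil$. They use three routines.

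**Transfer$(q,h,h')$.** Here $h$ is $a$ or $z$, and $h'$ is a point of nearly the same utility as $h$. The point $q\in[b,h]$ lies at least a fraction $1/K$ of the way from $b$ to $h$. Probe the closed track
$$(q,b)\to(q,h')\rightsquigarrow(q,h)\to(b,h)\to(b,q),$$
whose second leg is graded. Let $\bar a=a$ if $h=a$, and $\bar a=\tilde a$ otherwise, so that $\bar a\in[b,h]$.

- If the first leg is returned, output the resulting $q'\in[b,h']$, which has $|\mu(q')-\mu(q)|\le\eta$.
- If the second leg is returned, then $\mu(h)\ge\mu(b)-\eta$, so $\mu(\bar a)\ge\mu(b)-\eta$ by (1). Reply $b$ to the question $X$.
- If the third leg is returned, we obtain $x\in[q,h]$ with $|\mu(x)-\mu(b)|\le\eta$. If $\bar a\in[b,x]$, then $\mu(\bar a)\ge\mu(b)-\eta$, and we reply $b$. Otherwise $x=(1-\lambda)b+\lambda\bar a$ with $\lambda\ge1/K$. Concavity gives $\mu(\bar a)\le\mu(b)+K\eta$, and we reply $a$.

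By (6), any such reply has utility at most $m+(K+1)\eta$. It ends all work on $X$.

**Insert$(p)$.** Run triangle probes on $b,z,p$ and on $b,\tilde a,p$.

- If either matches $p$, call $p$ *placed*. Its match lies on $[b,z]$.
- Otherwise, if either matches $b$, call $p$ *low*. Denote the match by $b_p$. It lies on $[z,p]$ or on $[\tilde a,p]$.
- Otherwise $z$ and $\tilde a$ are matched with points $z',a'\in[b,p]$, and $p$ *takes over*, as follows.

To take over in stage $j$, first compute $o'=\mathrm{Transfer}(o,a,a')$. Next call $\mathrm{Transfer}(z+D_i(b-z),z,z')$ for $D_i=(1-1/K)^i$, from $i=1$ through the first $i$ with $D_i\le2^{-j}$. Finally replace $(z,\tilde a,\tilde o)$ by $(p,a',o')$.

**Guess$(p,q)$.** Insert $p$ and then $q$, and declare a winner.

- If either took over, the last one to do so wins.
- If both are placed, the one whose match is nearer the top wins.
- A placed point wins against a low point.
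- If both are low, probe the closed track
$$(z,q)\to(p,q)\to(p,z)\to(b_p,z)\rightsquigarrow(b_q,z)\to(q,z).$$
The winner is $q$ if the first leg is returned, and $p$ otherwise.

Each stage runs a fresh copy of the optimizer. It handles each question of that copy by scanning its points with Guess and keeping the loser. The stage ends by inserting the copy's output.

A ruler undergoes at most $K$ insertions, so (6) is maintained. Each insertion uses $O(K\log(2T))$ probes, which justifies the count in Step 1.

**Lemma 4 (One Ruler Certifies the Run).** At any time after $j\ge0$ stages have been completed, the current top satisfies
$$\Delta(z)\lesssim\mathrm{def}(z)+2^{-j}.$$

*Proof.* The case $j=0$ is trivial. Consider a completed takeover from a top $z_0$ to $p$ in stage $j$ or later. The function
$$g(D)=\mu(z_0+D(b-z_0))-\mu(z_0)$$
is concave with $g(0)=0$. The transfers, together with (5) on $[b,p]$, give $g(D_i)\le\mathrm{def}(p)+2\eta$. On $[D_i,D_{i-1}]$ we have $g(D)\le(D/D_i)g(D_i)$. Below the last $D_i$ we have $g(D)\le D\le2^{-j}$. Therefore
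$$\mathrm{def}(z_0)\le\max\Big\{2^{-j},\ \frac{\mathrm{def}(p)+2\eta}{1-1/K}\Big\}.$$
There are at most $K$ takeovers, and $(1-1/K)^{-K}\le4$. So every top held since the start of stage $j$ has defect at most
$$\epsilon:=4\big(\mathrm{def}(z)+2^{-j}+2K\eta\big).$$
We have $16\eta\le\epsilon\lesssim\mathrm{def}(z)+2^{-j}$. It remains to show $\Delta(z)\lesssim\epsilon$.

*Case 1: $\mu(a)\le\mu(b)+2\epsilon$.* By (5) and (6), $\mu(o)\le\mu(a)+2\epsilon$, so $\mu(o)-m\le4\epsilon$. Then (4) gives $\mu^*-m\lesssim\epsilon$. Since $\mu(z)\ge\mu(b)-\epsilon\ge m-\epsilon$, we are done.

*Case 2: $\mu(a)>\mu(b)+2\epsilon$.* From the start of stage $j$ onward, both the top and $\tilde a$ have utility above $\mu(b)+2\eta$. Suppose $p$ is low and $w\in[b_p,p]$. Then $b_p$ lies between $w$ and one of those two points, and $\mu(b_p)\le\mu(b)+\eta$. By (1),
$$\mu\le\mu(b)+\eta\quad\text{on }[b_p,p].\tag{7}$$
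By (5), a placed point has utility at least $\mu(b)-\epsilon-\eta$, and it exceeds the top's utility by at most $\epsilon+\eta$. A takeover lowers the top's utility by at most $\epsilon+\eta$. So after any insertion, the top is at most $2\epsilon$ worse than both the previous top and the inserted point.

It follows that the winner of Guess is at most $4\epsilon$ worse than the loser in the first three cases of that routine. In the fourth case, (7) shows that $|u|>\eta$ throughout the last two legs, so they are not returned. If the first leg is returned, then $\mu(q)\ge\min\{\mu(z),\mu(p)\}-\eta=\mu(p)-\eta$. The second leg is symmetric.

Thus the optimizer of stage $j$ received $8d\epsilon$-accurate replies, and its output has gap $\lesssim\epsilon$ by Lemma 1(1). That output was inserted, so the current top is at most $2K\epsilon$ worse. ∎

### Step 4: the closing probe and the regret bound

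Suppose both rulers are completed without a reply. Call them $[b,z]$, which contains $\tilde a$, and $[a,z^\dagger]$, which contains $\tilde b$. Put $w=z+2^{-L}(b-z)$ and $w^\dagger=z^\dagger+2^{-L}(a-z^\dagger)$. The *closing probe* uses the open track
$$(w^\dagger,z^\dagger)\to(a,z^\dagger)\to(a,\tilde b)\rightsquigarrow(\tilde a,b)\to(z,b)\to(z,w),$$
whose first and last legs are graded.

If the third or fourth leg is returned, some point of $[\tilde a,z]$ has utility at least $\mu(b)-\eta$. By (1) and (6), $\mu(b)\le\mu(a)+2\eta$, and we reply $b$. For the first two legs we reply $a$, symmetrically. This completes the check that all replies have error $\lesssim\eta$.

We now add up the regret. Rounds after the optimizer halts contribute $\lesssim T\eta$ by Lemma 1(1). Plain legs take at most $N(n_1+n_2)\lesssim T\eta$ rounds. Graded legs of $\mathrm{Transfer}(o,a,a')$ have $D\ge1/2$, so they also take $\lesssim T\eta$ rounds.

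Every other round compares a current top $z$ with a point $x=z+D(b-z)$ of its ruler. Concavity and the Lipschitz property give
$$\mathrm{def}(z)\le D+\frac{(\mu(x)-\mu(z))_+}D,\qquad\Delta(x)\le\Delta(z)+D.$$
If $j$ stages of that ruler are complete, then $D\ge2^{-j}/4$. We also always have $D\ge\eta/4$. By Lemma 4, the regret of the round is therefore
$$\lesssim\ D+\frac{(\mu(x)-\mu(z))_+}\eta.\tag{8}$$

At the two ends of an open track, $D\le\eta$. Elsewhere each round is one move, and the weights of all moves sum to at most $N(n_2+1)$. So the first terms of (8) sum to $\lesssim T\eta$.

Over finished moves, the numerators of the second terms sum to at most $U$ by (2). At most one move is unfinished at time $T$. It repeats a single pair consisting of $x$ and $z$, and the user has picked $z$ at least as often as $x$. If $\mu(x)\le\mu(z)$, its numerators vanish. If $\mu(x)>\mu(z)$, her gain in this move is nonpositive, so the derivation of (2) remains valid with these rounds included. In both cases the second terms sum to at most $U/\eta\le T\eta$.

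Hence $\mathrm{Reg}_T\lesssim T\eta\lesssim\gamma^{-1}\sqrt{(C+\gamma^{-1})T}$. Each move updates $O(T^2)$ weights, which together with Appendix A gives the running time. This proves Theorem 3. ∎

### 4.1 Additional Applications of the Above Analysis

Theorem 3 asks for an edge proportional to the stake. The same algorithm works, at a slower rate, when the edge vanishes near ties.

**Proposition 1 (Vanishing Edge).** Suppose only that $\sum_{s\le t}y_su_s\ge\gamma\sum_{s\le t}u_s^2-C$ for all $t$. With other parameters, Algorithm 1 has
$$\mathrm{Reg}_T\lesssim\gamma^{-3}(C+T^{1/3})^{1/7}\,T^{6/7}.$$

*Proof.* We may assume $T\ge8$. Take $\theta=T^{-1/3}$ and
$$B=C+NG+\frac{T^{1/3}}\gamma,\qquad V=\frac{4B}\gamma,\qquad\eta=\Big(\frac VT\Big)^{1/7},$$
$$n_2=\Big\lceil\frac{10^5V}{\eta^3}\Big\rceil,\qquad\eta_1=\frac B{4N^2n_2},\qquad n_1=\Big\lceil\frac{10^4V}{\eta_1^2}\Big\rceil.$$
As before, assume $\eta\le1/2$. Since $\theta|u|\le\gamma u^2/2+\theta^2/(2\gamma)$, the derivation of (2) now gives $\sum_tu_t^2\le V$.

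A triangle probe has $n_1$ moves, and any other probe has at most $8n_2/\eta$. By Cauchy–Schwarz, Lemma 3 applies to them with $U=\sqrt{Vn_1}$ and $U=\sqrt{8Vn_2/\eta}$, giving accuracies $\eta_1$ and $\eta$. Steps 2–4 then bound the regret by $\lesssim n_1+n_2+T\eta+\sqrt{TV}/\eta\lesssim\gamma^{-2}T\eta$. ∎

This covers the users of Cheng et al. (2024). Suppose $\mathbb P(y_t=1)=\sigma(u_t+c_t)$, where $\sigma(0)=1/2$, $\sigma$ is $L^\sigma$-Lipschitz, and $\sigma'\ge l>0$ on $[-1,1]$. The conditional mean of $y_tu_t$ is at least $2lu_t^2-2L^\sigma|c_t|$. By Hoeffding's lemma and Ville's inequality, the hypothesis holds with probability $1-\delta$ for $\gamma=l$ and any $C\ge2L^\sigma\sum_t|c_t|+\log(1/\delta)/(2l)$. The regret is thus sublinear for every corruption budget $T^\rho$ with $\rho<1$, even if the link changes in each round. This rate is worse than those obtained from a fixed link, and we have not optimized it.

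Finally, for noiseless users we can answer the question of Cheng et al. of whether decaying corruption is easier than arbitrary corruption.

**Proposition 2 (Noiseless Users).** Let $y_t=\mathrm{sign}(u_t+c_t)$ and $\rho\in[0,1]$. If $|c_t|\le t^{\rho-1}$, regret $\lesssim T^\rho$ is achievable without knowing $\rho$. If only $\sum_t|c_t|\le T^\rho$, then for $d\ge2$ the minimax regret is $T^{(1+\rho)/2}$, up to the factors hidden in $\lesssim$.

*Proof.* For the first claim, restart the optimizer at each time $2^k$. Handle its questions by direct comparisons, and then play its output. By Lemma 1, this epoch costs $\lesssim1+2^k\cdot2^{k(\rho-1)}$.

For the second claim, Theorem 3 gives the upper bound. The user in Theorem 1 is realized by $c_t=-2u_t$ on her wrong answers, so $\sum_t|c_t|\le C$. ∎

## 5 Conclusion

Every Lipschitz concave utility can be maximized with $\tilde O(\sqrt T)$ regret, and polynomial dependence on the dimension, from a user who merely beats a coin in cumulative utility. The rate in $T$ and $C$ is optimal up to logarithms. The conclusion fails with no edge, and it fails if errors are counted instead of weighted. The optimal powers of $d$ and $\gamma$ remain open, as does the optimal exponent in Proposition 1.

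## References

- A. Agarwal, S. Agarwal, P. Patil. Stochastic dueling bandits with adversarial corruption. ALT, 2021.
- A. Beygelzimer, S. Kale, H. Luo. Optimal and adaptive algorithms for online boosting. ICML, 2015.
- R. S. Borgstrom, S. R. Kosaraju. Comparison-based search in the presence of errors. STOC, 1993.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Y. Cheng, F. Yao, X. Liu, H. Xu. Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204, 2024.
- Q. Di, J. He, Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776, 2024.
- W. J. Dixon, A. M. Mood. A method for obtaining and analyzing sensitivity data. *JASA*, 1948.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
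- K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. NeurIPS, 2012.
- W. Kumagai. Regret analysis for continuous dueling bandit. NeurIPS, 2017.
- Y. Lu, H. Jadav, M. Pedramfar, R. Singh, V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- G. Noarov, A. Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
- R. Paes Leme, C. Podimata, J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528, 2022.
- P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- A. Saha, P. Gaillard. Versatile dueling bandits. arXiv:2202.06694, 2022.
- A. Saha, T. Koren, Y. Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.
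- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. Learning from a learning user for optimal recommendations. arXiv:2202.01879, 2022.
- Y. Yue, T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML, 2009.

## Appendix A. Proof for Lemma 1

We use the shallow-cut estimate (Grötschel et al., 1988, Section 3.3): for $0\le\tau\le1/(2k)$, the set $\{y\in\mathbb R^k:\|y\|\le1,\ y_1\le\tau\}$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(20k)}$ times that of the unit ball.

Let $\zeta=1/(2dT)$ and $\mathcal A_k=(1-k\zeta)\mathcal A$. The procedure maintains a $k$-dimensional ellipsoid $E$ that meets $\mathcal A_k$. We track $v=\max_{E\cap\mathcal A_k}\mu$. Initially $k=d$, $E$ is the unit ball, and $v\ge\mu^*-d\zeta$. When $k=0$, the single point of $E$ is the output.

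**Collapsing.** If $E$ has a semi-axis shorter than $\zeta r_0$, project $E$ along that axis onto its central section and decrease $k$ by one. Each point moves by less than $\zeta r_0$, so points of $\mathcal A_k$ land in $\mathcal A_{k-1}$, and $v$ falls by at most $\zeta$.

**Cutting.** Otherwise, take affine coordinates in which $E$ is the unit ball of $\mathbb R^k$. Put $r=1/(4d)$ and $\beta=r^2/d$. We find a unit vector $\nu$ and apply the shallow cut $\langle y,\nu\rangle\le2r$.

All points submitted below have norm at most $r$. If one lies outside $\mathcal A_k$, we skip that question and cut at once, taking $\nu$ from a hyperplane that separates the point from $E\cap\mathcal A_k$. Then $v$ does not fall.

First ask $X_0=\{\pm re_i:i\le k\}$, and let $p$ be the reply. While $\|p\|\ge r/(2\sqrt d)$, choose an orthonormal basis $f_1,\dots,f_{k-1}$ of $p^\perp$ and ask
$$X(p)=\{p,\ (1-\beta)p\}\cup\{(1-\beta)p\pm\sqrt\beta\,\|p\|f_i:\ i<k\}.$$
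Stop if the reply is $p$. Otherwise replace $p$ by the reply, which multiplies $\|p\|^2$ by at most $1-\beta/2$. The walk asks at most $S=O(d^3\log(2d))$ questions in all. Cut with $\nu=p/\|p\|$. The feasible point $p$ survives the cut.

**Loss in one cut.** Suppose the replies are $\epsilon$-accurate, and let $y\in E\cap\mathcal A_k$ be removed. Whenever $q=p-\lambda(y-p)\in\mathcal A$ with $\lambda>0$, concavity gives
$$\mu(y)\le\mu(p)+\frac{\mu(p)-\mu(q)}\lambda.\tag{9}$$

If the walk stopped with reply $p$, write $y-p=t\nu+w$ with $w\perp\nu$. Then $r\le t\le1$ and $\|w\|\le1$. Take $\lambda=\beta\|p\|/t\ge\beta r/(2\sqrt d)$, so that $q=(1-\beta)p-\lambda w$. In the basis $(f_i)$,
$$\|\lambda w\|_1\le\beta\|p\|\sqrt d/r=\sqrt\beta\,\|p\|.$$
So $q\in\mathrm{conv}X(p)$ and $\mu(q)\ge\mu(p)-\epsilon$.

If the walk ended with $\|p\|<r/(2\sqrt d)$, then $\mu(p)\le\min_{X_0}\mu+S\epsilon$. Take $\lambda=r/(4\sqrt d)$. Then $\|q\|\le r/\sqrt d$, so $q\in\mathrm{conv}X_0$ and $\mu(q)\ge\mu(p)-S\epsilon$.

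In both cases (9) shows that $v$ falls by $\lesssim\epsilon$.

**Number of cuts.** The ellipsoid after a cut contains a translate of $E/2$. Hence all semi-axes always have length at least $\zeta r_0/2$. Their product starts at $1$ and stays at least $(\zeta r_0/2)^d$. Each cut multiplies it by at most $e^{-1/(20d)}$, and each of the $d$ collapses multiplies it by at most $2/(\zeta r_0)$. So there are $O(d^2\log(2dT/r_0))$ cuts, whatever the replies. This gives $M\lesssim1$. It also gives $\mu^*-v\lesssim\epsilon$ for as long as the replies are $\epsilon$-accurate, which proves part 1.

**Part 2.** In the current coordinates, $\mathrm{conv}X(p)$ contains a circular cone whose height and base radius both equal $\beta\|p\|$. The set $\mathrm{conv}X_0$ contains a ball of radius $r/\sqrt d$. So the hull of every question $X$ contains a ball of radius $\varrho=\beta r/(6\sqrt d)$. Apply (9) with the center of that ball in place of $p$, with $\lambda=\varrho/2$, and with $y$ a maximizer over $E\cap\mathcal A_k$. This gives
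$$v-\min_X\mu\le(1+2/\varrho)\Big(\max_{\mathrm{conv}X}\mu-\min_X\mu\Big).$$
Together with $\mu^*-v\lesssim\epsilon$, this proves part 2. ∎

## Appendix B. Proof for Lemma 3

The returned leg has total weight at least $n/4$.

If it is graded, some move on it has $|u|\le(4U/n)D\le\tau D$. For the corresponding point $x=h+D(b-h)$, concavity gives
$$D\big(\mu(b)-\mu(h)\big)\le\mu(x)-\mu(h)\le\tau D.$$

If it is plain, sort its $k\ge n/4$ recorded positions. Put $i=\lfloor k/4\rfloor\ge n/32$ and $\tau_0=U/i$. Let $s_1\le s_2\le s_3$ be the positions of ranks $i,2i,3i$. Output $s_3$ if $s_3-s_2\le s_2-s_1$, and $s_1$ otherwise.

Fewer than $i$ moves have $|u|>\tau_0$. Changing the sign of $u$ if necessary, assume that it is concave on the leg. If $u<-\tau_0$ at one of $s_1,s_2,s_3$, the same holds at all positions on one side of it. That would account for at least $i$ moves, which is impossible.

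The set $\{u>\tau_0\}$ is an interval, so it contains at most one of the three ranks. If it contains the output, then $|u|\le\tau_0$ at the other two. Concave extrapolation from those two, over a distance no greater than their separation, gives $u\le3\tau_0$ at the output. In all cases the output has $|u|\le3\tau_0\le96U/n\le\tau$. ∎
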